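\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\var}{var}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}

\title{How much stratification may hurt: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klaassen and Lenstra (2008) bounded, from below and from above, the loss
that stratification can cause when an urn with two colours is sampled
without replacement. We derive their theorems, cases of equality included,
from the Cauchy--Schwarz inequality and convexity in one variable. The
restriction on the total sample size in their minimax theorem turns out to
be superfluous.
\end{abstract}

\noindent{\bf Key words:} Cauchy--Schwarz inequality, minimax variance,
stratified sampling

\noindent{\bf AMS subject classification:} Primary: 62D05. Secondary: 26D15.

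\section{Prologue}

One stratifies a population in the hope that the strata differ. If they do
not, and the sampling is without replacement, the effort is worse than
wasted: a simple random sample of the same size would have been more
precise. This observation goes back to Armitage (1947); see also Evans
(1951) and Cochran (1963), \S5.6. For the estimation of a proportion,
Klaassen and Lenstra (2008), KL from now on, showed that no allocation
avoids the loss, and they measured it. Their results culminate in a
two-sided bound on the minimax variance, Theorem~5 below.

The only earlier proofs we know of in this generality are those of KL. They
use an induction on the number of strata with a separate analysis for two
strata, the Hessian of a function of two variables, Lagrange multipliers,
and a chain of estimates involving the smallest stratum. None of these is
needed. The variance has two kinds of denominators, the sample sizes $n_j$
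and the numbers $N_j-1$, and each kind has a known sum. Cauchy--Schwarz
applied to the first kind shows that there is a loss. Applied to the second
kind, it gives both the lower and the upper bound, and its case of equality
replaces the chain of estimates.

We prove all five theorems of KL in this way, and keep their numbering.
From sampling theory we use only the binomial and hypergeometric variances.

\section{Lower and Upper Bounds}

An urn holds $N$ balls, a fraction $p$ of them red and the others black. It
is divided into $m\ge2$ strata. Stratum $j$ holds $N_j\ge2$ balls, a
fraction $p_j$ of them red, so that $\sum N_j=N$ and $\sum N_jp_j=Np$; all
sums run over $j=1,\dots,m$. Fix a sample size $n$ with $m\le n\le N$. An
\emph{allocation} consists of integers $1\le n_j\le N_j$ with $\sum n_j=n$,
and it is \emph{proportional} if $n_j=nN_j/N$ for all $j$.

Let $Y$ count the red balls in a simple random sample of size $n$ from the
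urn, and $Y_j$ those in a simple random sample of size $n_j$ from stratum
$j$. These samples are drawn without replacement, and independently in
different strata. Write $X$ and $X_j$ for the corresponding counts with
replacement. The unbiased estimators $Y/n$ and $\sum(N_j/N)Y_j/n_j$ of $p$
have variances
\begin{equation}\label{V}
V_0=\frac{N-n}{N-1}\,\frac{p(1-p)}{n}
\quad\text{and}\quad
V=\frac1{N^2}\sum\frac{N_j^2}{N_j-1}\Bigl(\frac{N_j}{n_j}-1\Bigr)p_j(1-p_j).
\end{equation}
The bounds will be expressed in terms of
\[
\cB=\frac{N-1}{N-m}\,V_0=\frac{N-n}{N-m}\,\frac{p(1-p)}n,
\qquad
\cU=\cB+\frac{N-n}{4(N-m)nN^2}\sum\frac{N-mN_j}{N_j-1}.
\]

Suppose first that the strata all have the same composition. With
replacement, any departure from proportionality is then penalized:

\begin{thm}
If $p_1=\dots=p_m=p\in(0,1)$, then every non-proportional allocation has
$\var\sum(N_j/N)X_j/n_j>\var(X/n)$.
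\end{thm}

Without replacement, proportionality is no protection:

\begin{thm}
Let $p_1=\dots=p_m=p\in(0,1)$ and $n<N$, and put $M=\max_jN_j$. Then every
allocation has
\begin{equation}\label{M}
V\ge\frac{N-1}{N-N/M}\,V_0>V_0,
\end{equation}
and equality on the left requires the allocation to be proportional.
\end{thm}

KL state $V>V_0$. They attribute the case of equal strata sizes to Armitage
(1947) and that of proportional allocation to H\'ajek (1981). The middle
term of (\ref{M}) is a by-product of the proof below. In many cases its
$N/M$ can be raised to $m$:

\begin{thm}
Let $p_1=\dots=p_m=p\in(0,1)$ and $n<N$, and assume at least one of the
following:
\begin{itemize}
\item[(c1)] $n_j\le\frac34N_j$ for all $j$;
\item[(c2)] $n_j=nN_j/N$ for all $j$;
\item[(c3)] $N_j=N/m$ for all $j$.
\end{itemize}
Then $V\ge\cB$, with equality if and only if $N_j=N/m$ and $n_j=n/m$ for
all $j$.
\end{thm}

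KL trace (c3) to Evans (1951). They treat (c2) and (c3) by two
Cauchy--Schwarz computations, and (c1) by Jensen's inequality in two
variables with weights $N_j/N$. We keep these weights, but take a square
root first. Then one variable suffices, and (c1) and (c2) have the same
proof. The principle at work is familiar from fractional programming: the
square of a nonnegative convex function, divided by a positive concave one,
is convex (Bector, 1968).

Now let the $p_j$ be arbitrary. For equal strata and equal samples, $\cB$
is also the worst that can happen (cf.\ Evans (1951), p.~99):

\begin{thm}
Let $n<N$, and let $N_j=N/m$ and $n_j=n/m$ for all $j$. Then $V\le\cB$,
with equality if and only if $p_1=\dots=p_m$.
\end{thm}

For strata of any sizes, consider the following game, in which $p$, $n$ and
the $N_j$ are given. The Statistician picks an allocation satisfying (c1)
or (c2). Nature then places the $pN$ red balls, that is, picks
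$p_1,\dots,p_m$ with $N_jp_j\in\{0,1,\dots,N_j\}$ and $\sum N_jp_j=Np$.

\begin{thm}
Let $p\in(0,1)$, and let all $nN_j/N$ and all $pN_j$ be integers. Then
\begin{equation}\label{game}
\cB\;\le\;\min_{\rm Statistician}\ \max_{\rm Nature}V\;\le\;\cU
\;\le\;\frac{p(1-p)}n,
\end{equation}
and the proportional allocation has $\max_{\rm Nature}V\le\cU$.
\end{thm}

KL obtain the last inequality of (\ref{game}) under the further assumption
$n\le\frac34N$. In their \S2 they note that, under proportional allocation,
comparison with sampling with replacement gives $V\le p(1-p)/n$. We shall
see that the same comparison applies to $\cU$ itself, whatever $n$ is.
Using Cauchy--Schwarz instead of Lagrange multipliers is an old device in
sampling theory; see Stuart (1954).

\section{Justifications}

We use Cauchy--Schwarz in the following form. For real $x_j$ and positive
$t_j$,
\begin{equation}\label{CS}
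\sum\frac{x_j^2}{t_j}\ge\frac{(\sum x_j)^2}{\sum t_j},
\quad\text{with equality if and only if $x_j/t_j$ is constant.}
\end{equation}
Indeed, the two sides differ by $\sum(x_j-\lambda t_j)^2/t_j$, where
$\lambda=\sum x_j/\sum t_j$.

\begin{proof}[Proof of Theorems 1 and 2]
By (\ref{CS}), $\sum N_j^2/n_j\ge N^2/n$, with equality only for
proportional allocation. Multiplied by $p(1-p)/N^2$, this is Theorem~1.
Since $N_j^2/n_j-N_j\ge0$ and $N_j\le M<N$, it also gives
\[
\sum\frac{N_j}{N_j-1}\Bigl(\frac{N_j^2}{n_j}-N_j\Bigr)
\;\ge\;\frac M{M-1}\Bigl(\frac{N^2}n-N\Bigr)
\;>\;\frac N{N-1}\Bigl(\frac{N^2}n-N\Bigr)
\]
for $n<N$, the first inequality being strict unless the allocation is
proportional. Multiplied by $p(1-p)/N^2$, this is Theorem~2.
\end{proof}

\begin{proof}[Proof of Theorem 3]
If $N_j=N/m$ and $n_j=n/m$ for all $j$, then (\ref{V}) reads $V=\cB$. The
rest of case (c3) is Theorem~2 with $M=N/m$.

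For the other two cases put $g(y)=\sqrt{1/y-1}$. This function is strictly
convex on $(0,\frac34]$, because $g'(y)=-\frac12(y^3-y^4)^{-1/2}$ and
$y^3-y^4$ is strictly increasing there. We have
\[
\frac{N^2V}{p(1-p)}
=\sum\frac{\bigl(N_j\,g(n_j/N_j)\bigr)^2}{N_j-1}
\ge\frac{\bigl(\sum N_j\,g(n_j/N_j)\bigr)^2}{N-m}
\ge\frac{\bigl(N\,g(n/N)\bigr)^2}{N-m}
=\frac{N^2\cB}{p(1-p)}.
\]
The first inequality is (\ref{CS}). The second is Jensen's inequality with
weights $N_j/N$ under (c1), and an identity under (c2). If both are
equalities, then $n_j/N_j=n/N$ for all $j$, by strict convexity or by (c2).
As $g(n/N)>0$, equality in (\ref{CS}) then makes $N_j/(N_j-1)$ constant.
Hence $N_j=N/m$ and $n_j=n/m$.
\end{proof}

\begin{proof}[Proof of Theorems 4 and 5]
The lower bound in (\ref{game}) is trivial if $n=N$, since then $\cB=0$.
Otherwise it follows from Theorem~3, because Nature may choose $p_j=p$ for
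all $j$.

From now on take the proportional allocation, which is available in both
theorems. Regard $V$, given by (\ref{V}), as a function of arbitrary
\emph{real} $p_j$ with $\sum N_jp_j=Np$. Put $x_j=N_j(p_j-\frac12)$ and
$x=\sum x_j=N(p-\frac12)$. Then, by (\ref{CS}),
\begin{equation}\label{up}
\begin{split}
V-\cB&=\frac{N-n}{nN^2}
 \biggl(\sum\frac{N_j^2/4-x_j^2}{N_j-1}-\frac{N^2/4-x^2}{N-m}\biggr)\\
&\le\frac{N-n}{4nN^2}
 \biggl(\sum\frac{N_j^2}{N_j-1}-\frac{N^2}{N-m}\biggr)=\cU-\cB .
\end{split}
\end{equation}
For the last equality, use $\sum(N-mN_j)=0$ to write the last bracket as
\[
\sum N_j\Bigl(\frac{N_j}{N_j-1}-\frac N{N-m}\Bigr)
=\sum\frac{N_j}{N_j-1}\,\frac{N-mN_j}{N-m}
=\frac1{N-m}\sum\frac{N-mN_j}{N_j-1}.
\]
Thus $V\le\cU$ whatever Nature does. If the strata have equal sizes, then
$\cU=\cB$, and for $n<N$ equality holds in (\ref{up}) exactly when the
$x_j$, or equivalently the $p_j$, are all equal. This proves Theorem~4, and
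all of Theorem~5 except $\cU\le p(1-p)/n$.

For that inequality, choose the real $p_j$ so that $x_j=(N_j-1)x/(N-m)$.
These $x_j$ add up to $x$ and give equality in (\ref{up}). The numbers
$pN_j$ and $(1-p)N_j$ are positive integers, so $m\le pN\le N-m$ and
$|x|<(N-m)/2$. Hence $|x_j|<N_j/2$, which means $0<p_j<1$. At this point
$(p_1,\dots,p_m)$, therefore,
\[
\cU=V=\frac1n\sum\frac{N_j}N\,\frac{N_j-n_j}{N_j-1}\,p_j(1-p_j)
\le\frac1n\sum\frac{N_j}N\,p_j(1-p_j)\le\frac{p(1-p)}n,
\]
by $n_j\ge1$ and the concavity of $y(1-y)$.
\end{proof}

\end{document}
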